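# Graph-based Simplex Method for Multi-label and Higher-order Energy Minimization with Signed Submodular Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Průša showed that every basis of the linear programming relaxation of a binary pairwise energy consists of rooted trees and components with one cycle, so that the simplex method can be run on a graph. He gave no bound on the number of iterations and asked about more labels. We extend the method to any number of labels and terms of any order, provided that each term becomes submodular after reversing the label order at some of its objects. Every binary pairwise energy has this form, and no further term can be admitted without losing half-integral optima. Our pivoting rule starts from a fixed basis, visits only bases with the graph structure, and is strongly polynomial, degenerate pivots included. On a connected binary pairwise instance $(V,E)$ it makes $\mathcal O(|V|^2|E|)$ pivots, and $\mathcal O(|V||E|)$ if the instance is submodular.

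## 1. Introduction

MAP inference in a graphical model amounts to minimizing a sum of functions of discrete variables. The problem is NP-hard, and its linear programming (LP) relaxation is a standard source of lower bounds and labelings.

The relaxation is best understood for pairwise energies with binary variables, where it is half-integral and reduces to maximum flow [6]. Průša [12] found that its bases have a combinatorial form too. Each component of a certain dependency graph is a rooted tree or has one cycle, and all tableau coefficients lie in $\{0,\pm\frac12,\pm1,\pm2\}$. His simplex algorithm is fast on some vision instances, but it has no termination guarantee. He left open its extension to more labels. The obstacle is that three labels already make the relaxation as hard as general LP [13], so no such description holds for all bases.

In this paper we describe only some of the bases and show that the simplex method never has to leave them. This works for any number of labels and terms of any order, if each term is *signed submodular*, that is, submodular after reversing the label order at some of its objects. The reversals may differ from term to term. We characterize these bases by trees and odd cycles and obtain the same coefficients as in [12] for all columns the algorithm uses (Theorems 2 and 3). From a fixed initial basis, our rule reaches an optimal basis in $\mathcal O(dn^2N)$ pivots, and in $\mathcal O(dnN)$ pivots for submodular energies (Theorems 8 and 9). Here $n$ is roughly the total number of labels, $d$ the largest number of labels involved in one term, and $N$ the sum of the latter numbers over all terms. Theorem 10 shows that the class of terms cannot be enlarged while keeping half-integrality.

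The relaxation itself has been studied for such energies. It is exact for submodular terms [17], and it reduces to maximum flow for pairwise terms that are each submodular or supermodular [16]. Half-integral relaxations of higher order are related to bisubmodularity [9]. Our class goes beyond graph cuts, since some submodular terms of order four are not expressible by them [19].

The closest pivot bounds are the $\mathcal O(|V||E|)$ bounds of the primal [8] and dual [2] network simplex methods for maximum flow. Theorem 9 has the same order for minimum cut and covers all submodular energies. A simplex method with tree bases is also known for submodular flows [3]. Recent work gives polynomial pivot sequences when the nonzero coordinates of vertices have bounded ratios [10], as in the binary pairwise case, and on 0/1 polytopes [5, 14]. These sequences are guided by a better vertex or an improving direction computed separately. Multi-label polytopes satisfy neither assumption, and our rule needs only reduced costs and a breadth-first search.

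We use several known ideas: chains and uncrossing [11], bases of signed graphs [18] and their tableaux [1], and the parametric objective [7] applied along a flag of faces [4]. Choosing pivots by distance labels comes from [2, 8], and taking distances along linear orders comes from [15]. The new ingredient is a potential that bounds degenerate pivots in the presence of long chains and odd cycles (Lemma 7).

Only the basic theory of the simplex method is assumed. A *pivot* always has an entering variable of strictly negative reduced cost and a leaving variable that passes the minimum ratio test. It is *degenerate* if that ratio is zero.

## 2. Signed submodular energies and their LP relaxation

Let $V$ be a finite set of *objects*, where $u\in V$ has *labels* $\{0,\dots,d_u\}$ with $d_u\ge1$. We minimize

$$\sum_{C\in\mathcal C}\theta_C(\mathbf k|_{V_C})\tag{1}$$

over all labelings $\mathbf k$. Each *term* $C$ has a scope $V_C\subseteq V$ and a table $\theta_C$ of real *potentials*. Every object $u$ has exactly one unary term, also denoted by $u$. Other terms may share scopes.

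The LP relaxation has a variable $x_{C;\mathbf k}$ for each term $C$ and labeling $\mathbf k$ of $V_C$. Let $I$ be the set of these indices. It minimizes $\langle\boldsymbol\theta,\mathbf x\rangle$ subject to

$$\sum_{\mathbf k:\,k_u=a}x_{C;\mathbf k}=x_{u;a},\qquad\sum_a x_{u;a}=1,\qquad\mathbf x\ge\mathbf 0,\tag{2}$$

for all $C$, all $u\in V_C$ and all labels $a$. We put

$$d_C=\sum_{u\in V_C}d_u,\qquad d=\max_C d_C,\qquad n=\sum_{u\in V}d_u,\qquad N=\sum_{C}(d_C+1).$$

A binary pairwise energy on a graph $(V,E)$ has $d\le2$, $n=|V|$ and $N=2|V|+3|E|$.

An *orientation* of $C$ selects the natural or the reversed label order for each $u\in V_C$. The term is *signed submodular* if, for some orientation,

$$\theta_C(\mathbf k\wedge\mathbf k')+\theta_C(\mathbf k\vee\mathbf k')\le\theta_C(\mathbf k)+\theta_C(\mathbf k')\quad\text{for all }\mathbf k,\mathbf k',\tag{3}$$

where $\wedge,\vee$ are the componentwise minimum and maximum in the selected orders. It is *submodular* if the natural orders work.

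All binary pairwise terms are signed submodular, because reversing one object reverses the only nontrivial inequality (3). Other examples are convex functions of $k_u\pm k_v$ and concave functions of $\sum_u\pm k_u$. A suitable orientation can be found by trying all of them, in time polynomial in the size of the table.

We fix an orientation of each term, the natural one for unary terms. Property (3) is not needed until Theorem 4.

## 3. Chains of variables – preparation

A *threshold* $t=u_a$, where $1\le a\le d_u$, is the statement $k_u\ge a$. There are $n$ thresholds. A *literal* is a threshold $t$, its negation $\bar t$, or one of the constants $\top,\bot$, which negate each other.

The set $L_C$ consists of both constants, the thresholds of the naturally ordered objects of $C$, and the negated thresholds of its reversed objects. We identify a labeling of $V_C$ with the set $A\subset L_C$ of literals it makes true. Then $\wedge,\vee$ become $\cap,\cup$. Each labeling belongs to a *full chain* of labelings, which has one member of each size $1,\dots,d_C+1$.

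The equations in (2) say that all terms have total mass one and agree on the marginals. Hence they hold exactly when there is a vector $X$ with

$$\sum_{A\ni\ell}x_{C;A}=X_\ell\quad(C\in\mathcal C,\ \ell\in L_C),\qquad X_\top=1,\qquad X_{\bar\ell}=1-X_\ell.\tag{4}$$

Likewise, $\mathbf z$ lies in the kernel of the constraint matrix exactly when there is a vector $D$ with

$$\sum_{A\ni\ell}z_{C;A}=D_\ell\quad(C\in\mathcal C,\ \ell\in L_C),\qquad D_\top=0,\qquad D_{\bar\ell}=-D_\ell.\tag{5}$$

For fixed $D$, the $d_C+1$ equations of $C$ with $\ell\ne\bot$ are independent, as they are triangular on a full chain. The vector $D$ has $n$ free components and is determined by $\mathbf z$. So the kernel has dimension $|I|-N+n$, and a basis has $m=N-n$ elements.

Call $\mathcal B\subseteq I$ a *chain set* if its members in each term $C$ form a nonempty chain $A_1\subset\dots\subset A_h$. The chain cuts $L_C$ into *blocks*

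$$\beta_0=A_1,\qquad\beta_i=A_{i+1}\setminus A_i\quad(0<i<h),\qquad\beta_h=L_C\setminus A_h.$$

We write the blocks from left to right and call this the *list* of $C$. For example, let $u,v$ have three labels and let $v$ be reversed. The labelings $(0,2),(1,1),(2,1)$ give the list

$$\top\ \mid\ u_1\ \bar v_2\ \mid\ u_2\ \mid\ \bar v_1\ \bot,$$

in which each bar stands for one variable.

**Lemma 1.** *A vector $\mathbf x$ supported on a chain set satisfies the sum equations in (4) if and only if $X$ is constant on each block and*

$$x_{C;A_i}=X(\beta_{i-1})-X(\beta_i).\tag{6}$$

*The same holds for $\mathbf z$ and $D$ in (5).*

*Proof.* For $\ell\in\beta_i$, the sum in (4) equals $\sum_{j>i}x_{C;A_j}$. The last block contains $\bot$, and $X_\bot=D_\bot=0$. □

## 4. Structure of chain bases

The *dependency graph* of a chain set has a vertex for each threshold and for each block of each term. A block is joined to $t$ by a *positive* edge if it contains $t$, and by a *negative* edge if it contains $\bar t$. Blocks containing a constant are *roots*. A cycle is *odd* if it has an odd number of negative edges. A component is *free* if it has neither a root nor an odd cycle.

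**Theorem 2.** *A chain set $\mathcal B$ is a basis if and only if each component of its dependency graph*

- *is a tree with exactly one root, or*
- *has no root and exactly one cycle, which is odd.*

*In the basic solution, $X_t\in\{0,1\}$ on trees and $X_t=\frac12$ on the other components. If the basis is feasible, all variables have values in $\{0,\frac12,1\}$.*

*Proof.* By Lemma 1, kernel vectors supported on $\mathcal B$ correspond to vertex values that vanish at roots, agree across positive edges and are opposite across negative edges. Such values vanish on every component that is not free. On a free component they are the multiples of one $\pm1$ vector. Thus the columns of $\mathcal B$ are independent exactly when no component is free.

The graph has $N-|\mathcal C|$ edges and $n+|\mathcal B|-|\mathcal C|$ non-root vertices. These numbers agree exactly when $|\mathcal B|=m$. A component that is not free has at least as many edges as non-root vertices, with equality precisely in the two listed cases. This proves the equivalence.

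The vector $2X-1$ obeys the same relations across edges and equals $\pm1$ at roots. It is therefore $\pm1$ on trees and zero on components with an odd cycle. The last claim follows from (6). □

We call such a basis a *chain basis*. A nonbasic variable $j=(C;A)$ is a *split* if $A$ is comparable with every basic labeling of $C$. Adding it divides one block in two. In the example above, the splits are $(1,2)$, $(0,1)$ and $(2,0)$. Every nonbasic unary variable is a split.

**Theorem 3.** *Let $j$ be a split of a chain basis $\mathcal B$. There is a unique kernel vector $\mathbf z^j$ supported on $\mathcal B\cup\{j\}$ such that $z^j_j>0$ and the associated vector $D^j$ has entries in $\{0,\pm1\}$. Moreover,*

- *all literals with $D^j_\ell=1$ have the same value $X_\ell$,*
- *$D^j_t\ne0$ only if the divided block lies on the path from $t$ to the root or cycle of its component, or on that cycle,*
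- *the tableau column of $j$ has entries in $\{0,\pm\frac12,\pm1,\pm2\}$, and every basis exchange in this column gives a chain basis.*

*Proof.* The chain set $\mathcal B\cup\{j\}$ supports a one-dimensional kernel, so its graph has exactly one free component. We take $D^j=\pm1$ there, with the sign that makes $z^j_j$ positive, and $D^j=0$ elsewhere. On the free component, $2X-1$ is a multiple of $D^j$, which gives the first item.

If the divided block is not located as in the second item, then $t$ remains connected to a root or an odd cycle, so $D^j_t=0$.

By Lemma 1, all $z^j_i$ lie in $\{0,\pm1,\pm2\}$, and the tableau entries are $-z^j_i/z^j_j$. Any basis contained in $\mathcal B\cup\{j\}$ has a chain in each term, and this chain is nonempty because the term has mass one. □

In a binary pairwise energy, the four columns of an object pair are dependent, and any three of them form a chain under some orientation. Hence every basis is a chain basis for suitable orientations. Theorems 2 and 3 then give the structure described in Theorem 4 of [12], together with its converse.

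With more labels, most columns are not splits. The next theorem allows us to ignore them.

**Theorem 4.** *At a chain basis, the reduced costs of any cost vector can be computed in $\mathcal O(d|I|)$ operations. If a term satisfies (3) and has a variable of negative reduced cost, then it has a split of negative reduced cost.*

*Proof.* Put an unknown $\pi_{C,\ell}$ on each edge of the dependency graph. At each threshold, require the sum over positive edges to equal the sum over negative edges. At each non-root block $\beta_i$ of $C$, require

$$\sum_{\ell\in\beta_i}\pi_{C,\ell}=\theta_C(A_{i+1})-\theta_C(A_i).$$

By Theorem 2, this system is solved by removing non-root leaves one at a time and then going around each cycle. An odd cycle gives an equation of the form $\pi=c-\pi$, so a solution exists. Choose $\pi_{C,\top}$ so that

$$\tilde\theta_C(A)=\theta_C(A)-\sum_{\ell\in A}\pi_{C,\ell}\tag{7}$$

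vanishes at $A_1$. Then $\tilde{\boldsymbol\theta}$ vanishes on the basis. By (5), $\boldsymbol\theta-\tilde{\boldsymbol\theta}$ is orthogonal to the kernel. Hence $\tilde{\boldsymbol\theta}$ is the vector of reduced costs, and the time bound follows from $N\le|I|$.

By (7), $\tilde\theta_C$ inherits (3). Among labelings with $\tilde\theta_C(A)<0$, take one incomparable with the fewest basic labelings. Suppose it is incomparable with a basic $A_i$. Then

$$\tilde\theta_C(A\cap A_i)+\tilde\theta_C(A\cup A_i)\le\tilde\theta_C(A)<0.$$

A basic labeling comparable with $A$ lies below both $A$ and $A_i$ or above both. So it is comparable with $A\cap A_i$ and $A\cup A_i$, and so is $A_i$ itself. One of these two sets contradicts the choice of $A$. Thus $A$ is a split. □

## 5. Algorithm

In this section and the next, all terms satisfy (3) in their fixed orientations.

The *mirror* of a list is obtained by negating its literals and reversing its blocks. From now on, "list" includes mirrors. A list of $C$ has $d_C+2$ positions and $d_C+1$ *slots* between them. A variable $(C;A)$ of a chain set *occupies* two slots: slot $|A|$ of the original list and slot $d_C+2-|A|$ of the mirror. At either slot, its value is $X$ of the left block minus $X$ of the right block, and similarly for $\mathbf z$ and $D$. In particular, $X$ is nonincreasing along every list when $\mathbf x$ is feasible.

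For any slot $q$, let $b(q)$ be the block containing the position immediately to its right. Let $r(q)\le d$ be the number of slots to its right. The algorithm works in $n$ stages.

**Initialization.** In each unary term make only label 0 basic. In every other term take a full chain through the all-zero labeling. This is a chain basis by Theorem 2, with one tree containing the thresholds of each object. It is feasible, since it supports the all-zero labeling. *Lock* all variables $x_{u;a}$ with $a\ge1$.

**Start of a stage.** Choose an object $u$ with a locked variable and unlock the one with the smallest label $a$. Put $e=(u;a)$ and $s=u_a$.

**Entering variable selection.** Among unlocked splits $j$ with $D^j_s=1$, choose one minimizing $\langle\boldsymbol\theta,\mathbf z^j\rangle$. If there is none, or the minimum is nonnegative, end the stage. Otherwise write $D=D^j$.

**Leaving variable selection.** Use the lists of $\mathcal B\cup\{j\}$. Let the *origin* $o$ be $\top$ if $X_s=0$, and $s$ otherwise. Put

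$$W=\{\ell\mid X_\ell=X_o\},\qquad Z=\{\ell\in W\mid D_\ell=D_o\}.$$

Literals and blocks in $W$ are *active*. The digraph $H$ on $W$ has an arc $\ell\to\ell'$ if, in some list, $\ell'$ lies in the block of $\ell$ or to its left. Let $\delta(\ell)$ be the distance from $o$ to $\ell$ in $H$.

If $b(q)$ is active, let $\lambda(q)$ be the minimum of $\delta$ over the active literals in $b(q)$ or to its right. Otherwise put $\lambda(q)=\infty$.

An *exit* is an occupied slot whose left block lies in $W\setminus Z$ and whose right block lies in $Z$. If there are exits, choose one with lexicographically smallest $(\lambda(q),r(q))$ and let its variable leave. Otherwise take any variable passing the minimum ratio test.

**Iteration.** Exchange the two variables and return to the entering variable selection.

**Termination.** Stop when the $n$-th stage ends.

**Lemma 5.** *The value $D_o$ is the maximum of $D$ on $W$. A variable $i\in\mathcal B\cup\{j\}$ occupies an exit if and only if $x_i=0$ and $z^j_i<0$.*

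*Proof.* By Theorem 3, literals with $D=1$ have value $X_s$, and literals with $D=-1$ have value $1-X_s$. If $X_s=0$, then $D\le0=D_o$ on $W$. Otherwise $D_o=1$. This proves the first claim, and Lemma 1 gives the "only if" part.

Let $x_i=0$ and $z^j_i<0$. At both slots of $i$, the adjacent blocks have equal $X$, and $D$ increases from left to right. At one slot the right block has $D=1$, and at its mirror the left block has $D=-1$. The former is an exit if $X_s>0$, and the latter if $X_s=0$. □

**Theorem 6.** *Every iteration is a pivot between feasible chain bases and takes $\mathcal O(d|I|)$ operations. At the end of each stage, all unlocked variables have nonnegative reduced costs.*

*Proof.* The entering variable has reduced cost $\langle\boldsymbol\theta,\mathbf z^j\rangle/z^j_j<0$. By Lemma 5, the leaving variable passes the ratio test. By Theorem 3, the new basis is a chain basis.

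Let $\mathbf e$ be the unit vector of $e$. Higher labels of $u$ are locked and nonbasic, so (5) gives $\langle\mathbf e,\mathbf z^j\rangle=D^j_s$ for every unlocked split $j$. The candidates are thus the unlocked splits with positive reduced cost for $\mathbf e$. The quantity to be minimized is the ratio of the reduced costs for $\boldsymbol\theta$ and $\mathbf e$. A split is recognized in $\mathcal O(d)$ steps and $H$ has $\mathcal O(dN)$ arcs, so Theorem 4 gives the time bound.

Before the first stage, non-unary terms have no splits, so their reduced costs are nonnegative by Theorem 4. During a stage we maintain a number $\mu\ge0$ such that all unlocked variables have nonnegative reduced costs for $\boldsymbol\theta+\mu\mathbf e$. At the start of the stage $e$ is nonbasic, and by induction any large $\mu$ works.

Given such a $\mu$, all unlocked splits satisfy

$$\langle\boldsymbol\theta,\mathbf z^j\rangle+\mu D^j_s\ge0.\tag{8}$$

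Decrease $\mu$ to the least nonnegative value for which (8) holds whenever $D^j_s=1$. This preserves (8) for $D^j_s\le0$. Since $\mu\mathbf e$ changes only a unary term, Theorem 4 shows that the invariant still holds.

If now $\mu=0$, the stage ends and the claim holds. Otherwise the entering variable satisfies (8) with equality. The pivot then leaves all reduced costs for $\boldsymbol\theta+\mu\mathbf e$ unchanged. □

## 6. Number of iterations

A nondegenerate pivot increases $X_s\in\{0,\frac12,1\}$, so a stage has at most two of them. Its degenerate pivots form at most three *runs*, one for each value of $X_s$.

### 6.1. Degenerate pivots

During a run, $X$, $o$ and $W$ are fixed. The definitions of $H$, $\delta$ and $\lambda$ then apply to any chain set on whose blocks $X$ is constant. Put

$$\rho=\begin{cases}n&\text{if }X_s=0,\\ \lceil\delta(\bar s)/2\rceil&\text{if }X_s=\frac12,\\ 1&\text{if }X_s=1,\end{cases}$$

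and define the *key* of a slot by

$$\kappa(q)=\min\{(d+1)\lambda(q)+r(q),\ (d+1)\rho\}.\tag{9}$$

**Lemma 7.** *Consider a degenerate pivot from $\mathcal B$ to $\mathcal B'$ with entering variable $j$ and chosen exit $q$. Let $\mathcal B^+=\mathcal B\cup\{j\}$.*

*(a) No key decreases from $\mathcal B$ to $\mathcal B^+$.*

*(b) In $\mathcal B^+$ we have $\rho\le n$, and both slots of $j$ have keys larger than $\kappa(q)$.*

*(c) Every slot has the same key in $\mathcal B'$ as in $\mathcal B^+$.*

*Proof.* (a) Dividing a block can only delete arcs and shrink the sets over which $\lambda$ is minimized. So $\delta$, $\rho$ and $\lambda$ do not decrease.

(b) All quantities now refer to $\mathcal B^+$. Call two literals *tied* if they are linked by a sequence in which neighbors share a block of some list. Tied literals have equal $X$ and $D$, and their negations are tied. Active tied literals reach each other in $H$.

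Following walks in the dependency graph, we see that every literal with $D=1$ is tied to $s$. A literal with $D=0$ is tied to a constant or to its own negation, because its component is not free. Hence it is tied to $\top$ if its value is 1, and to its negation if its value is $\frac12$. In particular, all of $Z$ is reachable from $o$.

Let $\gamma$ be the minimum of $\delta$ on $W\setminus Z$. It is positive, and it is finite because an exit exists. We claim that

$$\gamma\le\rho\le n.\tag{10}$$

If $X_s=0$, this follows from $|W|\le n+1$. If $X_s=1$, the arc $s\to\top$ gives $\gamma=1$.

Let $X_s=\frac12$. Then $\ell\to\ell'$ is an arc exactly when $\bar\ell'\to\bar\ell$ is one, so $\delta(\bar\ell)$ equals the distance from $\ell$ to $\bar s$. Take $\ell$ in the left block of an exit, so that $\delta(\ell)$ is finite. If $D_\ell=-1$, then $\ell$ is tied to $\bar s$. If $D_\ell=0$, then $\ell$ is tied to $\bar\ell$, which reaches $\bar s$. Thus $\Delta=\delta(\bar s)$ is finite, and $|W|\le2n$ gives $\rho\le n$. The literal at distance $\rho$ on a shortest path to $\bar s$ has its negation at distance $\Delta-\rho\le\rho$. One of these two literals is outside $Z$, which proves (10).

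We need two observations.

1. If a slot $p$ is an exit, or if $b(p)\subseteq W\setminus Z$, then $\lambda(p)\ge\gamma-1$. Indeed, the literal attaining $\lambda(p)$ has an arc into $W\setminus Z$.
2. Suppose a list has a block in $W\setminus Z$ and a literal $\ell$ with $\delta(\ell)=\gamma-1$ in that block or to its right. Then $\ell\in Z$, so it lies strictly to the right. All blocks in between are active, because $X$ is monotone along the list. Hence there is an exit between the block and $\ell$, and this exit has $\lambda=\gamma-1$.

Apply the second observation to the last arc of a shortest path from $o$ to $W\setminus Z$. Together with the first, it gives $\lambda(q)=\gamma-1$. By (10),

$$\kappa(q)=(d+1)(\gamma-1)+r(q)<(d+1)\gamma\le(d+1)\rho.$$

Let $p$ be either slot of $j$. If $\lambda(p)\ge\gamma$, then $\kappa(p)>\kappa(q)$. Otherwise both blocks adjacent to $p$ are active, since $x_j=0$. As $z^j_j>0$, the right block has the smaller value of $D$, so it lies outside $Z$ by Lemma 5. The first observation gives $\lambda(p)=\gamma-1$. The second gives an exit $q'$ to the right of $p$ with $\lambda(q')=\gamma-1$. Therefore $r(q)\le r(q')<r(p)$, and again $\kappa(p)>\kappa(q)$.

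(c) Let $\beta,\beta'$ be the left and right blocks at $q$. For $\ell\in\beta$ and $\ell'\in\beta'$, the equality $\lambda(q)=\gamma-1$ gives

$$\delta(\ell')\le\gamma\le\delta(\ell).\tag{11}$$

Merging the two blocks adds only arcs $\ell\to\ell'$, which by (11) change no distance. The set over which $\lambda$ is minimized grows only for $q$ and the slots inside $\beta'$. These have $\lambda=\gamma-1$ and gain only $\beta$, so nothing changes. If $X_s\ne\frac12$, the mirrored blocks are inactive and we are done.

If $X_s=\frac12$, the mirrored merge also adds arcs $\bar\ell'\to\bar\ell$. We have $\delta(\bar\ell')\ge\gamma$ because $\bar\ell'\notin Z$. We also have $\delta(\bar\ell')\ge\Delta-\delta(\ell')\ge\Delta-\gamma$. Hence

$$\delta(\bar\ell')\ge\lceil\Delta/2\rceil=\rho.\tag{12}$$

Consider a shortest path from $s$ in the new digraph that uses a new arc. By (11), its first new arc is not of the form $\ell\to\ell'$. By (12), at least $\rho$ old arcs precede it. Thus $\min\{\delta,\rho\}$ is unchanged, with $\rho$ at its old value.

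If such a path ended at $\bar s$, the same argument would apply to its mirror image. At least $\rho$ arcs would then follow its last new arc, and its length would exceed $2\rho\ge\Delta$. This is impossible, so $\Delta$ and $\rho$ are unchanged.

Finally, the sets defining $\lambda$ in the mirrored list gain only literals satisfying (12). So $\min\{\lambda,\rho\}$ is unchanged for all slots, and with it the key (9). □

### 6.2. Total bounds

**Theorem 8.** *For every energy with signed submodular terms, the algorithm reaches an optimal basis of (2) after at most*

$$n\big((d+1)(2n+1)m+2\big)=\mathcal O(dn^2N)$$

*pivots. It runs in strongly polynomial time, and every solution it visits is half-integral.*

*Proof.* Give each variable the smaller key of its two slots, and let $\Psi$ be the sum of these keys over the basis. By Lemma 7, each pivot of a run increases the nonnegative integer $\Psi$. Since $\Psi\le(d+1)\rho m$, the three runs of a stage have lengths at most $(d+1)nm$, $(d+1)nm$ and $(d+1)m$. Adding two nondegenerate pivots per stage gives the bound.

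Optimality and the time per pivot follow from Theorem 6, and half-integrality from Theorem 2. Reduced costs are recomputed from the potentials by the additions and halvings of Theorem 4, so all numbers have polynomial length. □

Without reversed objects, one potential serves all stages.

**Theorem 9.** *If all terms are submodular and naturally oriented, the algorithm makes at most $2(d+1)nN$ pivots and finds a minimizer of (1).*

*Proof.* There are no negative edges. Hence all visited solutions are integral, and $D_t\in\{0,1\}$ for every threshold $t$. There are at most $n$ nondegenerate pivots. The runs with $X_s=1$ contain at most $(d+1)nm$ pivots in total.

For every visited basis, compute keys with $o=\top$ and $\rho=n$, whatever the value of $X_s$. Let $\Psi_0$ be the sum of the keys of the occupied slots in mirror lists. Then $0\le\Psi_0\le mM$, where $M=(d+1)n$. No arc joins a threshold to a negated threshold in either direction, so these keys depend only on the active blocks of mirror lists. There are three kinds of pivots.

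- A degenerate pivot with $X_s=0$ has its exit in a mirror list, since the left block has $D=-1$. By Lemma 7, it increases $\Psi_0$.
- A pivot with $X_s=1$ divides and merges only inactive blocks of mirror lists. Both exchanged variables have key $M$ there, so $\Psi_0$ is unchanged.
- A nondegenerate pivot divides a block, makes some negated thresholds inactive, and merges two blocks that are now inactive in the mirror list. No key in a mirror list decreases. The exchange thus lowers $\Psi_0$ by at most $M$.

So there are at most $(m+n)M=(d+1)nN$ pivots of the first kind. The total is at most $(d+1)n(N+m)+n\le2(d+1)nN$. □

The smaller order is available for all signed submodular energies if one accepts pivoting in a different LP. Following the doubling used in roof duality [6], create a natural and a reversed copy of each object. Place one copy of each term on the objects matching its orientation and another on the opposite ones. The new energy is submodular. Duplicating a solution of (2) doubles its value, and averaging the two copies of each term maps back and halves the value. Theorem 9 therefore yields an optimum of (2) after at most $8(d+1)nN$ pivots in the doubled LP.

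## 7. Limits of the extension

A method that ends in a chain basis finds a half-integral optimum. We show that this forces our assumption on the terms.

**Theorem 10.** *Let $f$ be a term. Suppose that (2) has an optimum with half-integral unary variables for every energy made of $f$, unary terms and signed submodular pairwise terms, possibly using additional binary objects. Then $f$ is signed submodular.*

*Proof.* Use coordinates $y_t=2X_t-1$ for the thresholds in the scope of $f$. Labelings become $\pm1$ vectors. For $y$ in their convex hull $P$, let $g(y)$ be the least expectation of $f$ over distributions with mean $y$. The function $g$ is convex and piecewise linear, and it equals $f$ on labelings.

We first show that $g$ is affine on the segment $[p,p']$ whenever $p,p'\in P$ have entries in $\{0,\pm1\}$ and $p'_t=p_t$ for all $t$ with $p_t\ne0$. Add two binary objects with thresholds $w,w'$ and impose

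- $y_w\ge y_{w'}$ and $y_w\ge-y_{w'}$,
- $y_t=p_t$ if $p_t\ne0$,
- $y_t=y_{w'}$ and $y_t=-y_{w'}$ if $p'_t=0$,
- $y_t=p'_t\,y_w$ for all remaining $t$.

The solutions project exactly onto $[p,p']$. Each condition has the form $X_\ell=0$, or consists of inequalities $X_\ell\le X_{\ell'}$ between literals of different objects. In the first case, charge a penalty $M$ when $\ell$ is true. In the second, charge $M$ when $\ell$ is true and $\ell'$ is false. This pairwise term is signed submodular, and its least expectation is $M\max\{0,X_\ell-X_{\ell'}\}$.

Using unary terms, also subtract an affine function $\varphi$ that agrees with $g$ at $p$ and $p'$. The polytope (2) has finitely many vertices, so for large $M$ all optima have zero penalty. The LP then minimizes $g-\varphi$ over $[p,p']$. Only the endpoints have half-integral marginals, so the minimum is zero. By convexity, $g=\varphi$ on the segment.

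Now subtract from $g$ a supporting affine function at $\mathbf 0$, which exists by LP duality. We get a convex function $h\ge0$ with $h(\mathbf 0)=0$, affine on the same segments. It vanishes on the support of an optimal distribution with mean $\mathbf 0$. Let $v$ be a labeling in that support. It uses only the extreme labels $0$ and $d_u$, since all other labels have zero marginals. Hence $-v$ is a labeling too.

The rest of the distribution has mean $-\eta v$ for some $\eta\in(0,1]$, and $h$ vanishes there. Since $h$ is affine on $[\mathbf 0,-v]$, we get $h(-v)=0$. Reverse the objects to which $v$ assigns label 0 and negate their coordinates. Then $v=\mathbf 1$ and $h(\pm\mathbf 1)=0$.

Let $\chi_A$ be the indicator vector of the nonconstant literals of a labeling $A$. It is the midpoint of $\mathbf 1$ and the point $2\chi_A-\mathbf 1$ representing $A$. By convexity, $2h(\chi_A)\le h(2\chi_A-\mathbf 1)$. Conversely,

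$$\tfrac13h(2\chi_A-\mathbf 1)=h\big(\tfrac23\chi_A-\tfrac13\mathbf 1\big)\le\tfrac23h(\chi_A).$$

Thus $h(2\chi_A-\mathbf 1)=2h(\chi_A)$. Finally, $h$ is affine on $[\chi_{A\cap A'},\chi_{A\cup A'}]$, so

$$h(\chi_{A\cap A'})+h(\chi_{A\cup A'})=2h\big(\tfrac12\chi_A+\tfrac12\chi_{A'}\big)\le h(\chi_A)+h(\chi_{A'}).$$

Therefore $h$ satisfies (3) on labelings. So does $f$, which differs from it by an affine function. □

## 8. Conclusion

The graph-based simplex method extends to any number of labels and any order when the terms are signed submodular. With the label orders fixed, this is the largest class that contains the pairwise signed submodular terms and guarantees half-integral optima. The proposed rule is strongly polynomial on the whole class, including all instances considered in [12].

The bounds concern our rule and our initial basis. They do not cover the modified Dantzig rule of [12], and we claim no improvement in running time over maximum flow algorithms. The method has not been tested experimentally. It remains open whether the extra factor $n$ in Theorem 8 can be removed without doubling the LP.

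## References

[1] G. Appa, B. Kotnyek, K. Papalamprou, and L. Pitsoulis. Optimization with binet matrices. *Operations Research Letters*, 35(3):345–352, 2007.

[2] R. D. Armstrong, W. Chen, D. Goldfarb, and Z. Jin. Strongly polynomial dual simplex methods for the maximum flow problem. *Mathematical Programming*, 80:17–33, 1998.

[3] F. Barahona and W. H. Cunningham. A submodular network simplex method. *Mathematical Programming Study*, 22:9–31, 1984.

[4] A. E. Black. Small shadows of lattice polytopes. arXiv:2204.09129, 2022.

[5] A. E. Black, S. Kafer, and L. Sanità. Escaping degeneracy by following shadow edges. arXiv:2610.12130, 2026.

[6] E. Boros and P. L. Hammer. Pseudo-Boolean optimization. *Discrete Applied Mathematics*, 123:155–225, 2002.

[7] S. Gass and T. Saaty. The computational algorithm for the parametric objective function. *Naval Research Logistics Quarterly*, 2:39–45, 1955.

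[8] D. Goldfarb and J. Hao. A primal simplex algorithm that solves the maximum flow problem in at most $nm$ pivots and $O(n^2m)$ time. *Mathematical Programming*, 47:353–365, 1990.

[9] V. Kolmogorov. Generalized roof duality and bisubmodular functions. *Discrete Applied Mathematics*, 160:416–426, 2012.

[10] K. Kukharenko and L. Sanità. On the number of degenerate simplex pivots. *Mathematical Programming*, 216:757–791, 2026.

[11] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

[12] D. Průša. Graph-based simplex method for pairwise energy minimization with binary variables. In *IEEE Conf. on Computer Vision and Pattern Recognition*, 2015.

[13] D. Průša and T. Werner. Universality of the local marginal polytope. *IEEE Trans. on Pattern Analysis and Machine Intelligence*, 37(4):898–904, 2015.

[14] L. Sanità. Polynomial sequences of Simplex pivots on 0/1-polytopes. arXiv:2611.26830, 2026.

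[15] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B*, 80:346–355, 2000.

[16] A. Shekhovtsov, V. Kolmogorov, P. Kohli, V. Hlaváč, C. Rother, and P. Torr. LP-relaxation of binarized energy minimization. Research Report CTU–CMP–2007–27, Czech Technical University, 2008.

[17] J. Thapper and S. Živný. The power of linear programming for valued CSPs. In *IEEE Symp. on Foundations of Computer Science*, 2012.

[18] T. Zaslavsky. Signed graphs. *Discrete Applied Mathematics*, 4:47–74, 1982.

[19] S. Živný, D. A. Cohen, and P. G. Jeavons. The expressive power of binary submodular functions. *Discrete Applied Mathematics*, 157:3347–3358, 2009.
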